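# How Much Randomization Does Minimax Regret Require under Partial Identification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian treatment choice problems with severe partial identification, Montiel Olea, Qiu, and Stoye showed that minimax regret has infinitely many solutions, that monotone index solutions must randomize, and that a piecewise linear rule randomizes least among symmetric unimodal ones. This paper removes the shape restrictions. Without monotonicity, infinitely many exact solutions never randomize, and we find the sharp growth rate of the number of cutoffs they need. With monotonicity, the least randomizing solution is unique and is a finite staircase. Its randomization interval is always shorter than that of the piecewise linear rule by a factor exceeding $\sqrt3$, and this constant is best possible. We also give a necessary and sufficient condition for a linear threshold rule to be optimal.

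## 1 Introduction

A policy maker whose data cannot settle the sign of a policy's effect has a reason to hedge. The minimax regret (MMR) criterion often tells her to do so by assigning the policy at random. Such advice is hard to implement, so she may ask how much of it the criterion really demands.

The best available answer is due to Montiel Olea, Qiu, and Stoye (2026a, henceforth MQS). Let $\kappa$ be the half-width of the identified set at the origin, measured in standard errors, and suppose $\kappa>\sqrt{\pi/2}$. Their Theorem 3 gives infinitely many MMR rules. It shows that those which increase in a certain linear index must randomize and, under differentiability, that none is a linear threshold rule. Their Theorem 4 shows that a piecewise linear rule randomizes least among MMR rules that are distribution functions of symmetric unimodal laws. This paper strengthens both theorems.

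**Main Results:** There are three.

*Nonrandomized rules.* Infinitely many MMR rules are nonrandomized and have finitely many cutoffs. One of them is the unique MMR index rule that confines its departures from the sign of the index to the narrowest window around zero. It also has the fewest cutoffs among nonrandomized MMR index rules with a bounded window. With affine bounds, that number is asymptotic to an explicit constant times $\kappa$ (Theorem 1).

*Necessity of randomization.* We find all MMR linear threshold rules without assuming differentiability. We also extend the necessity of randomization from index rules to monotone rules that use the whole data vector (Theorem 2).

*Least randomizing rule.* Among all nondecreasing MMR index rules, exactly one randomizes least. It is a finite staircase, and no other such rule uses fewer assignment probabilities (Theorem 3). It shortens the randomization interval of MQS by a factor exceeding $\sqrt3$ for every $\kappa$. For $\kappa\le4$, it simply flips a fair coin on an explicit interval (Theorem 4).

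**Applications:** We solve the unrestricted problem with costly fractional assignment, which MQS left open. We also revisit their breakdown analysis and an empirical illustration of Qiu and Stoye (2026).

**Related literature.** Randomized MMR rules under partial identification were derived by Manski (2007), by Stoye (2012) for a scalar Gaussian signal, and by Yata (2023) for the model used here. The minimax value below is due to Stoye and Yata. Recent accounts retain the shape restrictions of MQS (Qiu and Stoye, 2026, Theorem 1; Montiel Olea, Qiu, and Stoye, 2026b).

Citing Dvoretzky, Wald, and Wolfowitz (1951), MQS suggest that nonrandomized rules can be *approximately* optimal. Exact optimality cannot come from replicating a randomized rule's risk function, because by completeness that function determines the rule. Aradillas Fernández et al. (2024) obtain step rules and nonrandomized threshold rules for a robust Bayes criterion with two reduced-form parameter values. Here a continuum of values must be controlled.

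The proofs use classical tools: variation diminishing (Karlin, 1968), which MQS also use to compare two rules; Chebyshev-type alternation (Karlin and Studden, 1966); and analyticity as a source of finite support (Ghosh, 1964).

Section 2 gives the framework, Section 3 the results, and Section 4 the applications. Section 5 concludes. Appendix A contains the proofs and Appendix B three auxiliary lemmas.

## 2 Notation and Framework

The policy maker observes $Y\sim N(m(\theta),\Sigma)$ in $\mathbb R^n$, where $\theta\in\Theta$ and $\Sigma$ is known and positive definite. A *decision rule* is a measurable map $d:\mathbb R^n\to[0,1]$ giving the probability of assigning the new policy. Rules that agree almost everywhere are identified. A rule is *nonrandomized* if its values lie in $\{0,1\}$. With welfare contrast $U(\theta)$, expected regret is
$$R(d,\theta)=U(\theta)\big(\mathbf 1\{U(\theta)\ge0\}-\mathbb E_{m(\theta)}d(Y)\big).$$
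A rule is MMR if it minimizes $\sup_\theta R(d,\theta)$ over all rules.

Let $M=m(\Theta)$, $\bar I(\mu)=\sup\{U(\theta):m(\theta)=\mu\}$, and $K=\bar I(0)$. Write $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\kappa_0=\sqrt{\pi/2}=1/(2\phi(0))$.

**Assumption 1.** $\Theta$ is convex and centrosymmetric, $m$ and $U$ are linear, $M$ has nonempty interior, and $0<K<\infty$.

Then $\bar I$ is finite and concave, $0$ is interior to $M$, and the superdifferential
$$G=\{h\in\mathbb R^n:\bar I(\mu)\le K+h^\top\mu\ \text{ for all }\mu\in M\}$$
is nonempty, convex, and compact.

**Assumption 2.** $0\notin G$, and there is $g\in G$ such that $sg\notin G$ for all $s>1$ and $\kappa:=K/\|g\|_\Sigma>\kappa_0$.

These assumptions hold in the setting of Theorems 3 and 4 of MQS, with $g=s_{w^*}(0)w^*$ in their notation. The inequality $\kappa>\kappa_0$ is the precise form of their condition that $\bar I(0)$ be large enough.

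Fix such a $g$. The *index* is $X=g^\top Y/\|g\|_\Sigma\sim N(\gamma,1)$, where $\gamma=g^\top\mu/\|g\|_\Sigma$ and $\mu=m(\theta)$. An *index rule* is a function of $X$. It is *symmetric* if $d(-x)=1-d(x)$. Step functions and monotone functions are taken to be right-continuous. The *cutoffs* of a nonrandomized index rule are its discontinuities.

**Definition 1.** The *radius* of an index rule is the smallest $a\in[0,\infty]$ such that $d(x)=\mathbf 1\{x\ge0\}$ for almost every $|x|>a$.

A symmetric nondecreasing rule of radius $a$ randomizes on $(-a,a)$. On the class studied by MQS, ranking by radius is therefore the same as their ranking by randomization intervals. Their rule is
$$d_{\rm lin}(x)=\min\Big\{1,\max\Big\{0,\frac{x+\rho}{2\rho}\Big\}\Big\},\qquad \rho=\kappa\,(2\Phi(\rho)-1),\quad\rho>0,$$
and its radius is $\rho$.

**Definition 2.** The problem has *affine bounds* if, for every $\gamma\in\mathbb R$, the supremum of $\bar I(\mu)$ over all $\mu$ with index mean $\gamma$ is $K(1+\gamma/\kappa)$.

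In that case the set of MMR index rules depends only on $\kappa$. We use affine bounds only for statements about $\kappa\to\infty$.

**Running Example:** In the evidence aggregation problem of Ishihara and Kitagawa (2021), the estimates $Y_i\sim N(\theta(x_i),\sigma_i^2)$ are independent, $\theta$ is $C$-Lipschitz, and $U(\theta)=\theta(x_0)$. Suppose $x_0,\dots,x_n$ are distinct and $x_1$ is the unique nearest neighbor of $x_0$. Then $\bar I(\mu)=\min_i\{\mu_i+C\|x_i-x_0\|\}$ is affine near $0$. The problem has affine bounds, with $X=Y_1/\sigma_1$ and $\kappa=C\|x_1-x_0\|/\sigma_1$. □

## 3 Main Results

Assumptions 1 and 2 are maintained throughout.

### 3.1 Minimax Regret Never Requires Randomization

A *square wave* is a periodic function equal to $+1$ on one interval in each period and to $-1$ on the rest. For $-1<u<v<1$, let $P(u,v)$ be the period of the square wave whose convolution with $\phi$ has minimum $u$ and maximum $v$. Lemma B.3 shows that $P$ is well defined and continuous.

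**Theorem 1.**

(i) Infinitely many MMR index rules are nonrandomized and have finitely many cutoffs.

(ii) Among all MMR index rules, randomized or not, exactly one has the smallest radius $a_{\rm pure}$. This rule, $d_{\rm pure}$, is symmetric and nonrandomized, and has a finite number $N_{\rm pure}$ of cutoffs.

(iii) Every nonrandomized MMR index rule has at least $N_{\rm pure}-2$ cutoffs, and at least $N_{\rm pure}$ if its radius is finite.

(iv) If $\kappa\le5/2$, then $d_{\rm pure}$ is the indicator of $[-b,0)\cup[b,\infty)$, where $b>0$ solves $4\phi(b)-2\phi(0)=1/\kappa$.

(v) With affine bounds,
$$\lim_{\kappa\to\infty}\frac{N_{\rm pure}}{\kappa}=4\int_0^{1/2}\frac{dt}{P\big(\frac t{1+t},\frac t{1-t}\big)}\in(0,\infty).$$

*Proof.* See Appendix A.2. ∎

The main obstacle is that every MMR rule must be exactly calibrated at $\gamma=0$, so a close approximation to an MMR rule need not be MMR. For symmetric rules, however, the constraints near zero reduce to a restriction on one slope. The remaining constraints form a compact family, to which duality applies.

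### 3.2 Monotonicity Forces Randomization

**Theorem 2.**

(i) The MMR rules of the form $\mathbf 1\{w^\top Y\ge c\}$ are exactly the rules $\mathbf 1\{h^\top Y\ge0\}$ with $h\in G$ and $\|h\|_\Sigma=K/\kappa_0$. One exists if and only if $\max_{h\in G}\|h\|_\Sigma\ge K/\kappa_0$.

(ii) Suppose $\bar I$ is differentiable at $0$, and let $(X,W)$ be an invertible linear transformation of $Y$. If an MMR rule is monotone in each coordinate of $(X,W)$, then it is a nondecreasing index rule and it randomizes. The direction of monotonicity may differ across coordinates.

(iii) Suppose further that $\bar I$ is affine near $0$ and $W$ is independent of $X$. Then every MMR rule that is nondecreasing in $X$ randomizes, however it depends on $W$.

*Proof.* See Appendix A.3. ∎

Theorem 3(iii) of MQS is the case $G=\{g\}$ of part (i). They observe that, without differentiability, a component of $Y$ may serve as a randomization device. Part (i) says exactly when a threshold rule can exploit this.

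### 3.3 The Least Randomizing Monotone Rule Is a Staircase

**Theorem 3.**

(i) Among all nondecreasing MMR index rules, exactly one has the smallest radius $a_{\rm stair}$. This rule, $d_{\rm stair}$, is a symmetric step function with finitely many jumps.

(ii) Let $N_{\rm stair}$ be the number of values it takes in $(0,1)$. Every nondecreasing MMR index rule takes at least $N_{\rm stair}$ values in $(0,1)$.

(iii) With affine bounds, $N_{\rm stair}/\sqrt\kappa$ is bounded away from zero and infinity as $\kappa\to\infty$.

*Proof.* See Appendix A.4. ∎

Symmetry is now a conclusion rather than a restriction. The next result measures the gain from dropping unimodality. Let $a_0=\sqrt{\log(2\kappa^2/\pi)}$, so that $2\phi(a_0)=1/\kappa$.

**Theorem 4.**

(i) If $\kappa\le4$, then $d_{\rm stair}$ equals $0$ below $-a_0$, equals $1/2$ between $-a_0$ and $a_0$, and equals $1$ above $a_0$.

(ii) For every $\kappa>\kappa_0$,
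$$a_0\le a_{\rm stair}\le\kappa/2\qquad\text{and}\qquad a_{\rm stair}<\rho/\sqrt3 .$$
Moreover, $a_{\rm stair}/\rho\to1/\sqrt3$ as $\kappa\downarrow\kappa_0$.

(iii) With affine bounds, both $a_{\rm stair}$ and $a_{\rm pure}$ equal
$$\kappa/2-\sqrt{2\log\kappa}+o(1)\qquad\text{as }\kappa\to\infty.$$

*Proof.* See Appendix A.5. ∎

By comparison, $\rho=\kappa-o(1)$ as $\kappa\to\infty$.

**Running Example—Continued:** By Theorem 2(ii), $d_{\rm stair}$ is least randomizing among all MMR rules that are nondecreasing in every estimate. At $\kappa=2$, the piecewise linear rule randomizes for $|Y_1|<1.88\,\sigma_1$ and the staircase only for $|Y_1|<0.97\,\sigma_1$. At $\kappa=4$, the corresponding numbers are $4.00$ and $1.52$. □

## 4 Further Applications

### 4.1 Costly Fractional Assignment

MQS (Appendix C.1) add to regret a penalty $\mathbb E\,c(d(Y))$, where $c\ge0$ and $c(0)=c(1)=0$. They leave the unrestricted minimax problem open. The penalty cannot lower the minimax value, and it vanishes for $d_{\rm pure}$. Hence $d_{\rm pure}$ solves the problem for every such $c$, and the value is unchanged. If $c>0$ on $(0,1)$, the solutions are exactly the nonrandomized MMR rules.

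### 4.2 Breakdown Analysis

Suppose $\hat\beta\sim N(\beta,\sigma^2)$ and the welfare contrast lies within $k$ of $\beta$, so that $\kappa=k/\sigma$. MQS (Section 4.2) ask how large $k$ can be before an estimate $\hat\beta>0$ stops supporting adoption without hedging. For $d_{\rm lin}$, the answer approaches $\hat\beta$ as $\hat\beta$ grows. By Theorem 4(ii), $d_{\rm stair}$ adopts outright whenever $k<2\hat\beta$.

Qiu and Stoye (2026, Table 1) apply this scalar model to educational subsidies. The piecewise linear rule randomizes in four of their nine specifications. In all four, the estimate is below $-6356$ and $k<12238$. The staircase therefore keeps the status quo with certainty in each of them.

## 5 Conclusion

In these problems, minimax regret alone never forces randomization. Monotonicity can force it, but on a much shorter interval than previously known.

Some questions remain open. The ranges $\kappa\le5/2$ and $\kappa\le4$ for the closed forms are not claimed to be maximal. We determine only the order of $N_{\rm stair}$. Finally, we rank asymmetric rules by radius, and do not settle whether an off-center randomization interval could be shorter than $2a_{\rm stair}$.

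## Appendix A Proofs of Main Results

### A.1 Steps Common to All Proofs

Represent a rule by $\delta=2d-1\in[-1,1]$, and let $\Psi(\mu)=\mathbb E_\mu\delta(Y)$. For an index rule, write
$$\psi(\gamma)=\int\delta(x)\phi(x-\gamma)\,dx=e^{-\gamma^2/2}\int e^{\gamma x}\delta(x)\phi(x)\,dx .$$
Thus $\psi'(0)=\int x\delta\phi$. Symmetric rules have odd $\delta$ and $\psi$, and for them $e^{\gamma x}$ may be replaced by $\sinh\gamma x$.

A nondecreasing rule of radius at most $a<\infty$ has the form $\delta(x)=\mathbb E\operatorname{sgn}(x-T)$ with a random threshold $T\in[-a,a]$. Then $\psi'(\gamma)=2\mathbb E\phi(\gamma-T)$.

A function *has the pattern* $(+,-)^r$ if it takes the strict signs $+,-,\dots,+,-$ at some $2r$ increasing points. Other patterns are read in the same way.

**Step 1** (Optimality conditions). By centrosymmetry,
$$2\sup_\theta R(d,\theta)=\sup_{\mu\in M}\max\big\{\bar I(\mu)(1-\Psi(\mu)),\ \bar I(\mu)(1+\Psi(-\mu))\big\}.$$
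Taking $\mu=0$ shows that this is at least $K(1+|\Psi(0)|)$.

We reprove that $d_{\rm lin}$ attains $K$, since we need a strict inequality later. Its threshold $T$ is uniform on $[-\rho,\rho]$, so $\psi_{\rm lin}'(0)=1/\kappa$. With $Z$ an independent standard normal, $1-\psi_{\rm lin}(\gamma)=2\Pr(T-Z>\gamma)$. This function is log-concave, hence at most $e^{-\gamma/\kappa}$. Therefore
$$\psi_{\rm lin}(\gamma)>\frac{\gamma}{\kappa+\gamma}\qquad(\gamma>-\kappa,\ \gamma\ne0).\tag{A.1}$$
As $\bar I(\mu)\le K(1+\gamma/\kappa)$, the minimax value is $K/2$. A rule is thus MMR if and only if
$$\bar I(\mu)(1-\Psi(\mu))\le K\quad\text{and}\quad\bar I(\mu)(1+\Psi(-\mu))\le K\qquad\text{for all }\mu\in M.\tag{A.2}$$

Every MMR rule satisfies
$$\Psi(0)=0,\qquad K\nabla\Psi(0)\in G.\tag{A.3}$$
For the second claim, concavity and (A.2) give $\big(K+t(\bar I(\mu)-K)\big)(1-\Psi(t\mu))\le K$ for $t\in[0,1]$, with equality at $t=0$. Differentiating there gives $\bar I(\mu)-K\le K\nabla\Psi(0)^\top\mu$.

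**Step 2** (A compact family of constraints). By Assumption 2, the set $\Lambda=\{\lambda:\kappa\lambda g\in G\}$ is an interval $[\lambda_0,1/\kappa]$ with $\lambda_0>0$. For index rules, (A.3) says that $\psi(0)=0$ and $\psi'(0)\in\Lambda$. In particular $\delta=\operatorname{sgn}$, whose slope is $1/\kappa_0$, is not MMR.

Let $\mathcal P$ be the closure of the set of pairs $(\gamma,l)=(g^\top\mu/\|g\|_\Sigma,\ 1-K/\bar I(\mu))$ with $\mu\in M$ and $\bar I(\mu)\ge K/2$. Other values of $\mu$ satisfy (A.2) automatically. So an index rule is MMR if and only if
$$\psi(\gamma)\ge l\quad\text{and}\quad\psi(-\gamma)\le-l\qquad\text{on }\mathcal P.\tag{A.4}$$
Since $\bar I(\mu)\le K(1+\lambda\gamma)$ for $\lambda\in\Lambda$, every $(\gamma,l)\in\mathcal P$ satisfies
$$1+\lambda\gamma\ge\tfrac12,\qquad-1\le l\le\frac{\lambda\gamma}{1+\lambda\gamma}\qquad\text{for all }\lambda\in\Lambda.\tag{A.5}$$
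In particular, $\gamma\ge-\kappa/2$ and $l\le\gamma/(\kappa+\gamma)$.

Put $\varepsilon=\lambda_0^2/2$. Choose $B>\kappa/2$ such that $2\Phi(\rho-\gamma)\le\kappa/(\kappa+\gamma)$ for $\gamma\ge B$. Let $\mathcal P_0$ be the compact set $\mathcal P\cap\{\varepsilon\le|\gamma|\le B\}$.

*Claim: an odd $\delta$ of radius at most $\rho$ is MMR if and only if $\psi'(0)\in\Lambda$ and $\psi(\gamma)\ge l$ on $\mathcal P_0$.*

Only sufficiency needs proof. For $\gamma>B$, use $1-\psi(\gamma)\le2\Phi(\rho-\gamma)$. For $|\gamma|<\varepsilon$, put $\lambda=\psi'(0)$. As $\psi$ is odd and $|\psi'''|\le\int|\phi'''|\le\sqrt6$,
$$\psi(\gamma)\ge\lambda\gamma-|\gamma|^3\ge\lambda\gamma-\frac{\lambda^2\gamma^2}2\ge\frac{\lambda\gamma}{1+\lambda\gamma}\ge l .$$

**Step 3** (A multiplier at the minimal radius). Let the *class* be either all index rules or all nondecreasing index rules. Let $a\le\rho$ be the infimum of the radii of MMR rules in the class.

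The infimum is attained. A minimizing sequence has a weak\* convergent subsequence in $L^\infty$, and in the monotone class a pointwise convergent one by Helly's theorem. Condition (A.4) passes to the limit. Also $a>0$, because $\operatorname{sgn}$ is not MMR. The symmetrization $(\delta(x)-\delta(-x))/2$ preserves (A.4), the class, and any bound on the radius. Hence there is an odd minimizer.

Let $\mathcal C$ be the convex set of odd rules in the class with radius at most $a$. Define the convex set
$$\mathcal Z=\big\{(\psi'(0)-\lambda,\ f):\ \delta\in\mathcal C,\ \lambda\in\Lambda,\ f\in C(\mathcal P_0),\ f(\gamma,l)\le\psi(\gamma)-l\big\}.$$
It contains the origin. It has nonempty interior in $\mathbb R\times C(\mathcal P_0)$, because mixing an odd minimizer with $\operatorname{sgn}$ varies the first coordinate, while every $f\le-2$ is allowed.

The origin is not interior. Otherwise there would be $\eta>0$, $\delta_\pm\in\mathcal C$, and $\lambda_\pm\in\Lambda$ with $\psi_\pm'(0)-\lambda_\pm=\pm\eta$ and $\psi_\pm\ge l+\eta$ on $\mathcal P_0$. Replace $\delta_\pm(x)$ by $\delta_\pm(sx)$, with $s>1$ close to $1$. By continuity, the two slope differences keep their signs and $\psi_\pm\ge l$ still holds on $\mathcal P_0$. Some mixture of the two new rules has its slope in $\Lambda$. By Step 2 it is MMR, yet its radius is at most $a/s$, a contradiction.

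The supporting hyperplane and Riesz theorems now give a number $\alpha$ and a finite signed measure $\nu$ on $\mathcal P_0$, not both zero, such that
$$\alpha(\psi'(0)-\lambda)+\int(\psi(\gamma)-l)\,d\nu\le0\qquad(\delta\in\mathcal C,\ \lambda\in\Lambda).\tag{A.6}$$
Here $\nu\ge0$, because $f$ can be lowered freely. Define the odd entire function
$$Q(x)=\alpha x+\int e^{-\gamma^2/2}\sinh(\gamma x)\,d\nu .$$
For odd $\delta$, we have $\int\delta Q\phi=\alpha\psi'(0)+\int\psi\,d\nu$. For any odd minimizer $\delta_*$, (A.6) has three consequences.

(a) $\psi_*(\gamma)=l$ on the support of $\nu$. To see this, take $\delta=\delta_*$ and $\lambda=\psi_*'(0)$.

(b) $\alpha(\lambda-\psi_*'(0))\ge0$ for all $\lambda\in\Lambda$. To see this, take $\delta=\delta_*$ and use (a).

(c) Every minimizer maximizes $\int\delta Q\phi$ over all rules in the class with radius at most $a$. For odd rules, take $\lambda=\psi_*'(0)$ and use (a). The general case follows because symmetrization leaves the integral unchanged.

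Fix $\delta_*$, and let $\Gamma$ be the set of first coordinates of the support of $\nu$. On $\Gamma$ we have $\psi_*(\gamma)\le\gamma/(\kappa+\gamma)<\gamma/\kappa$. Since $\psi_*$ is odd, $\Gamma$ and $-\Gamma$ are disjoint. We may therefore define an even function $\chi$ by
$$\chi(\pm\gamma)=\operatorname{sgn}\gamma\ \ (\gamma\in\Gamma),\qquad\chi(0)=\operatorname{sgn}\alpha,\qquad\chi=0\ \text{ elsewhere}.$$
Let $\tilde\nu$ be the symmetrized $\gamma$-marginal of $|\gamma|e^{-\gamma^2/2}\nu$, plus an atom of mass $|\alpha|$ at $0$. Then
$$Q'(x)=\int e^{\gamma x}\chi(\gamma)\,d\tilde\nu(\gamma).\tag{A.7}$$
The signed measure $\chi\tilde\nu$ is nonzero, so $Q\not\equiv0$ by uniqueness of Laplace transforms.

**Step 4** (Comparison). *Suppose $Q$ has the pattern $(+,-)^r$ with $r\ge1$, and let $\delta\ne\delta_*$ be any MMR index rule. Then $\mathbb R$ splits into $2r$ consecutive intervals over which the integrals of $(\delta-\delta_*)\phi$ have the signs $+,-,\dots,+,-$.*

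By the mean value theorem, $Q'$ has the pattern $-,+,\dots,-$ of length $2r-1$. By (A.7) and Lemma B.1, so does $\chi$.

Let $H(x)=\int_x^\infty(\delta-\delta_*)\phi$. Since $\psi(0)=\psi_*(0)=0$, we have $|H(x)|\le2\Phi(-|x|)$. Integration by parts gives
$$E(\gamma):=\int e^{\gamma x}H(x)\,dx=e^{\gamma^2/2}\,\frac{\psi(\gamma)-\psi_*(\gamma)}{\gamma},\qquad E(0)=\psi'(0)-\psi_*'(0).$$
By (A.4), (a), and (b), $\chi E\ge0$ everywhere. So $E$ weakly takes the signs $-,+,\dots,-$ at $2r-1$ increasing points. As $H\not\equiv0$, Lemma B.1 shows that $H$ takes these signs strictly at some $2r-1$ increasing points. Split $\mathbb R$ at those points and use $H(\pm\infty)=0$.

**Step 5** (A test for explicit rules). *Let $\delta$ be odd, with $\psi'(0)=1/\kappa$. Suppose $\delta\le\delta_{\rm lin}$ on $(0,b)$ and $\delta=1$ on $(b,\infty)$. Then $\delta$ is MMR provided that*
$$\psi(\gamma)-\frac\gamma\kappa\le\frac{\gamma^2}{\kappa(\kappa-\gamma)}\qquad(0<\gamma\le\kappa/2).\tag{A.8}$$

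Indeed, the two rules have equal slopes, and $\sinh(\gamma x)/x$ increases in $x>0$ when $\gamma>0$. Hence, for $\gamma>0$,
$$\psi(\gamma)-\psi_{\rm lin}(\gamma)=2e^{-\gamma^2/2}\int_0^\infty(\delta-\delta_{\rm lin})\,x\phi(x)\Big[\frac{\sinh\gamma x}x-\frac{\sinh\gamma b}b\Big]dx\ge0 .$$
With (A.1), this gives $\psi(\gamma)\ge\gamma/(\kappa+\gamma)$ for $\gamma\ge0$. By oddness, (A.8) is the same inequality on $[-\kappa/2,0)$. Now apply (A.4) and (A.5).

Since $\gamma(\kappa-\gamma)\le\kappa^2/4$, the right side of (A.8) is at least $4\gamma^3/\kappa^3$.

For later use, let $\delta_b(x)=\operatorname{sgn}(x)\mathbf 1\{|x|>b\}$, so that $\psi_b(\gamma)=\Phi(b+\gamma)-\Phi(b-\gamma)$. For $\gamma>0$, Taylor's formula gives
$$D_b(\gamma):=\psi_b(\gamma)-2\gamma\phi(b)=\frac12\int_{-\gamma}^{\gamma}(\gamma-|u|)^2\phi''(b+u)\,du.\tag{A.9}$$
As $-0.4<-\phi(0)\le\phi''\le2\phi(\sqrt3)<0.18$,
$$-0.134\,\gamma^3\le D_b(\gamma)\le0.06\,\gamma^3.\tag{A.10}$$

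### A.2 Proof of Theorem 1

**Part (i).** Divide $[0,\rho]$ into $j$ equal cells. On each cell, let $\delta$ equal $-1$ and then $+1$, switching so that $\int x\delta\phi=\int x\delta_{\rm lin}\phi$ over the cell. The switch is interior to the cell. Put $\delta=1$ beyond $\rho$ and extend it to an odd function. Then $\psi'(0)=1/\kappa$.

The function $\sinh(\gamma x)/x$ is uniformly continuous on compact sets. Hence $\psi\to\psi_{\rm lin}$ uniformly on $[-B,B]$ as $j\to\infty$. By (A.1) and (A.5), $\psi_{\rm lin}-l$ is bounded away from zero on $\mathcal P_0$. Step 2 of Section A.1 shows that $\delta$ is MMR for all large $j$. Its number of cutoffs is finite and tends to infinity with $j$.

**Part (ii).** Apply Step 3 to the class of all index rules. The function $Q$ has finitely many zeros in $[-a,a]$. By (c), every minimizer equals $\operatorname{sgn}Q$ on $(-a,a)$. This proves all the claims.

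**Part (iii).** The rule $\delta_*$ starts at $-1$, ends at $+1$, and is not $\operatorname{sgn}$. So $N_{\rm pure}=2r+1$ with $r\ge1$. The $2r$ intervals between its cutoffs lie in $(-a,a)$, so $Q$ has the pattern $(+,-)^r$.

By Step 4, any other nonrandomized MMR index rule takes the values $+1,-1,\dots,+1,-1$ on $2r$ ordered sets of positive measure. This requires $2r-1$ cutoffs. A finite radius adds a value $-1$ on the left and $+1$ on the right, and hence two more cutoffs.

**Part (iv).** A rule of radius $a$ has $\psi'(0)=\int x\delta\phi\ge4\phi(a)-2\phi(0)$. MMR rules have $\psi'(0)\le1/\kappa$, so $a_{\rm pure}\ge b$. The proposed rule is $2\delta_b-\delta_0$. It has slope $1/\kappa$, and (A.10) gives
$$\psi(\gamma)-\gamma/\kappa=2D_b(\gamma)-D_0(\gamma)\le0.254\,\gamma^3\le4\gamma^3/\kappa^3$$
when $\kappa\le5/2$. It is MMR by Step 5, and part (ii) identifies it as $d_{\rm pure}$.

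**Part (v).** With affine bounds, $\varepsilon=1/(2\kappa^2)$, and every MMR index rule satisfies
$$\frac\gamma{\kappa+\gamma}\le\psi(\gamma)\le\frac\gamma{\kappa-\gamma}\qquad(|\gamma|\le\kappa/2).\tag{A.11}$$

*Contact points.* The following applies to either class. Suppose $Q$ has the pattern $(+,-)^r$. As in Step 4, $\chi$ alternates at $2r-1$ points. Being even, it alternates at $r-1$ or more positive points.

At $\gamma>0$, the value $\chi=1$ implies $\psi_*(\gamma)\le\gamma/(\kappa+\gamma)$. The value $\chi=-1$ implies $\gamma\le\kappa/2$ and $\psi_*(\gamma)\ge\gamma/(\kappa-\gamma)$. At most one of the alternating points therefore exceeds $\kappa/2$. We obtain a finite set $\mathcal J\subset[\varepsilon,\kappa/2]$, with $|\mathcal J|\ge r-2$, along which $\psi_*$ alternately touches the two bounds in (A.11).

The entire function $f(z)=\psi_*(z)-z/\kappa$ alternates in sign along $\mathcal J$, and $|f(\gamma)|\ge\gamma^2/(2\kappa^2)$ there. Suppose $\gamma\in\mathcal J\cap[i,i+1]$, and $|f|\le A$ on the complex disc of radius $e$ about $\gamma$. By Jensen's formula, $f$ has at most $\log(A/|f(\gamma)|)$ zeros within distance $1$ of $\gamma$. Therefore
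$$|\mathcal J\cap[i,i+1]|\le1+\log\frac{2A\kappa^2}{\max\{i,\varepsilon\}^2}.\tag{A.12}$$
Because $|\psi_*(z)|\le e^{(\operatorname{Im}z)^2/2}$, we can take $A$ to be an absolute constant.

*Lower bound.* Fix a compact interval $I\subset(0,1/2)$, and $u,v\in(-1,1)$ with $u<t/(1+t)$ and $t/(1-t)<v$ on $I$. The smoothed square wave with extremes $u,v$ has $2\kappa|I|/P(u,v)-O(1)$ alternating extreme points in $\kappa I$. By (A.11), its difference from $\psi_*$ alternates at those points, with a margin independent of $\kappa$. By Lemma B.2, $\delta_*$ has at least $2\kappa|I|/P(u,v)-O(1)$ cutoffs in the interior of $\kappa I$.

Sum over a partition of $[\eta,1/2-\eta]$, and double the count by symmetry. Let $\kappa\to\infty$, then refine the partition while tightening $u$ and $v$, and finally let $\eta\downarrow0$. By continuity of $P$, $\liminf N_{\rm pure}/\kappa$ is at least the stated constant.

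*Upper bound.* By the proof of part (iii), $N_{\rm pure}=2r+1\le2|\mathcal J|+5$. Take $I$ short enough that $t/(1+t)<u<v<t/(1-t)$ on $I$ for some $u,v$. The difference between the smoothed wave and $\psi_*$ now alternates along $\mathcal J\cap\kappa I$, again with a fixed margin.

Apply Lemma B.2 with the wave as $\delta_1$. By (A.12), only $O(1)$ points of $\mathcal J$ lie within a fixed distance of the ends of $\kappa I$. Hence
$$|\mathcal J\cap\kappa I|\le2\kappa|I|/P(u,v)+O(1).$$
Also by (A.12), the number of points of $\mathcal J$ outside $\kappa[\eta,1/2-\eta]$ is $O(\log\kappa+\kappa\eta\log(1/\eta))$. Passing to the limit as before gives the matching bound on $\limsup N_{\rm pure}/\kappa$.

Finally, summing (A.12) gives $N_{\rm pure}=O(\kappa)$, so the constant is finite. ∎

### A.3 Proof of Theorem 2

**Part (i).** For an MMR threshold rule, $\Psi(0)=0$ forces $w\ne0$ and $c=0$. By (A.3), the vector $h=Kw/(\kappa_0\|w\|_\Sigma)$ lies in $G$.

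Conversely, let $h\in G$ have norm $K/\kappa_0$. Log-concavity of $\Phi$ gives
$$1-\Psi(\mu)=2\Phi(-h^\top\mu/\|h\|_\Sigma)\le e^{-h^\top\mu/K}.$$
Since $\bar I(\mu)\le K+h^\top\mu\le Ke^{h^\top\mu/K}$ and $\Psi$ is odd, (A.2) holds. The last claim follows because $G$ is convex and $\|g\|_\Sigma<K/\kappa_0$.

**Part (ii).** Let $(\gamma,\omega)$ be the mean of $V=(X,W)$, and let $p$ be the density of $V$ at mean zero. As $G=\{g\}$, (A.3) gives $\partial_\gamma\Psi(0)=1/\kappa$ and $\nabla_\omega\Psi(0)=0$.

By integration by parts, the $j$th partial derivative of $\Psi$ at $0$ is $\iint p(v)\,\delta(dv_j,v_{-j})\,dv_{-j}$. The Stieltjes measures here all have the same sign, and $p>0$. So this derivative vanishes only if $\delta$ is constant in $v_j$ for almost every $v_{-j}$. Hence $\delta$ is almost everywhere a function of $X$. It is nondecreasing because its slope is positive.

If it were nonrandomized, $\psi(0)=0$ would force $\delta=\operatorname{sgn}$, whose slope is $1/\kappa_0\ne1/\kappa$.

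**Part (iii).** Near the origin, (A.2) reads $\gamma/(\kappa+\gamma)\le\Psi(\gamma,\omega)\le\gamma/(\kappa-\gamma)$. So $\Psi(0,\omega)=0$ and $\partial_\gamma\Psi(0,\omega)=1/\kappa$ for all small $\omega$.

Let $\psi_w$ correspond to the section $\delta(\cdot,w)$. By independence, $\Psi(\gamma,\omega)=\mathbb E_\omega\psi_W(\gamma)$. Gaussian completeness, used as in Theorem 1 of MQS, gives $\psi_w(0)=0$ and $\psi_w'(0)=1/\kappa$ for almost every $w$. As in part (ii), each such section randomizes. ∎

### A.4 Proof of Theorem 3

**Part (i).** Apply Step 3 of Section A.1 to the nondecreasing class. For a rule with threshold $T$, we have $\int\delta Q\phi=\mathbb Eq(T)$, where
$$q(t)=\int\operatorname{sgn}(x-t)Q(x)\phi(x)\,dx,\qquad q'=-2Q\phi.$$
The function $q$ is analytic and nonconstant. It therefore has finitely many maximizers on $[-a,a]$, say $r+1$. By (c), the threshold of every minimizer is supported on them. We have $r\ge1$, since $\delta_*$ is odd and is not $\operatorname{sgn}$.

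Between consecutive maximizers, $q'$ takes a negative value and later a positive one. So $Q$ has the pattern $(+,-)^r$. If $\delta$ were another minimizer, $\delta-\delta_*$ would be constant on each of the $r$ gaps between maximizers and zero outside them. It could not show the $2r$ alternating signs required by Step 4. This proves uniqueness.

**Part (ii).** Clearly $N_{\rm stair}\le r$. For any other nondecreasing MMR index rule, Step 4 gives points $x_1<y_1<\dots<x_r<y_r$ with $\delta>\delta_*$ at each $x_i$ and $\delta<\delta_*$ at each $y_i$. Then
$$\delta(y_i)<\delta_*(y_i)\le\delta_*(x_{i+1})<\delta(x_{i+1})\le\delta(y_{i+1}).$$
Also $\delta(y_1)\ge\delta(x_1)>-1$ and $\delta(y_r)<1$. So $\delta$ takes at least $r$ values in $(-1,1)$.

**Part (iii).** Let $\kappa$ be large and let $T$ be the threshold of $\delta_*$. Implied constants are absolute. By (A.11),
$$|\psi_*(\gamma)-\gamma/\kappa|\le2\gamma^2/\kappa^2\qquad(|\gamma|\le\kappa/2).\tag{A.13}$$
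We have $2\phi(1)\Pr(y\le T\le y+1)\le\psi_*(y+1)-\psi_*(y)$. So this probability is $O(1/\kappa+y^2/\kappa^2)$, a bound that is trivial when $|y|\ge\kappa/2-1$. For $|\gamma|\le2\sqrt\kappa$ and integers $j$, it follows that
$$\Pr(j\le T-\gamma\le j+1)=O\big((1+j^2)/\kappa\big).$$
For such $\gamma$, therefore, $\psi_*'(\gamma)=2\mathbb E\phi(\gamma-T)=O(1/\kappa)$. Moreover, there is an absolute constant $R$ such that the event $|T-\gamma|>R$ contributes less than $1/(5\kappa)$ to $\psi_*'(\gamma)$.

*Lower bound.* By (A.13), $\psi_*$ rises by at least $1/\kappa$ on every interval of length $5$ in $[0,\sqrt\kappa]$. At some point of that interval, $\psi_*'\ge1/(5\kappa)$. So $T$ has an atom within distance $R$ of that point. The number of jumps is thus at least a constant times $\sqrt\kappa$.

*Upper bound.* We have $N_{\rm stair}\le r\le|\mathcal J|+2$, with $\mathcal J$ and $f$ as in Section A.2.

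For contact points $\gamma\le\sqrt\kappa$, (A.13) gives $|f(\gamma)|\le2/\kappa$. Also $|\psi_*'(z)|\le e^{(\operatorname{Im}z)^2/2}\psi_*'(\operatorname{Re}z)$. Hence (A.12) holds with $A=O(1/\kappa)$. Summing over $i\le\sqrt\kappa$ gives $O(\sqrt\kappa)$ points.

Beyond $\sqrt\kappa$, let an upper contact $\gamma$ be followed by a lower contact $\gamma'$. Monotonicity of $\psi_*$ gives $\gamma/(\kappa-\gamma)\le\gamma'/(\kappa+\gamma')$, that is, $\kappa/\gamma-\kappa/\gamma'\ge2$. There are at most $\sqrt\kappa/2$ such pairs, and hence $O(\sqrt\kappa)$ further points. ∎

### A.5 Proof of Theorem 4

**Part (i).** A nondecreasing MMR rule of radius $a$ satisfies $1/\kappa\ge2\mathbb E\phi(T)\ge2\phi(a)$. So $a_{\rm stair}\ge a_0$ for every $\kappa$. If $\kappa\le4$, then $D_{a_0}(\gamma)\le0.06\,\gamma^3\le4\gamma^3/\kappa^3$. Thus $\delta_{a_0}$ is MMR by Step 5 of Section A.1, and Theorem 3(i) identifies it as the staircase.

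**Part (ii).**

*The case $\kappa\le4$.* Let $T$ be uniform on $[-\rho,\rho]$. For every $\kappa$, Jensen's inequality gives
$$e^{-a_0^2/2}=\mathbb Ee^{-T^2/2}>e^{-\rho^2/6},$$
so $a_0<\rho/\sqrt3$. As $\kappa\downarrow\kappa_0$, we have $\rho\to0$ and $\mathbb Ee^{-T^2/2}=1-\rho^2/6+O(\rho^4)$. Hence $a_0/\rho\to1/\sqrt3$. Also $a_0/\kappa=2a_0\phi(a_0)\le2\phi(1)<1/2$. Together with part (i), this settles $\kappa\le4$.

*A family of rules.* If $\kappa>4$, then $\rho>\sqrt3a_0>2$, so $\rho/\kappa>2\Phi(2)-1>\sqrt3/2$. It therefore suffices to find a nondecreasing MMR rule of radius $\kappa/2$.

For $b\le\rho$ and $p\in[0,1]$, let $\delta(x)=(1-p)x/b$ on $(-b,b)$ and $\delta=\operatorname{sgn}$ elsewhere. This rule puts weight $p$ on $\delta_b$ and weight $1-p$ on the rule with a uniform threshold on $[-b,b]$. Its slope is $1/\kappa$ when
$$(1-p)(2\Phi(b)-1)+2pb\phi(b)=b/\kappa.\tag{A.14}$$
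In that case $\delta\le\delta_{\rm lin}$ on $(0,b)$. Indeed, both are linear there, $\delta\ge\delta_{\rm lin}$ beyond $b$, and $\int_0^\infty(\delta-\delta_{\rm lin})x\phi=0$. So only (A.8) needs checking.

For the uniform component, $\psi'(\gamma)=(\Phi(\gamma+b)-\Phi(\gamma-b))/b$ is largest at $0$. For the mixture, this gives
$$\psi(\gamma)-\gamma/\kappa\le pD_b(\gamma)\qquad(\gamma>0).\tag{A.15}$$

*The case $\kappa>4$.* Take $b=\kappa/2>2$. Then $2b\phi(b)<1/4$ and $2\Phi(b)-1>1/2$, so (A.14) has a solution $p\in(0,1)$. It satisfies $1/2\le1-p+p/4$, so $p\le2/3$. Writing $\gamma=bt$, (A.8) follows from
$$D_b(bt)\le\frac{3t^2}{4(2-t)}\qquad(0<t\le1).\tag{A.16}$$

First let $t\le3/4$. On $x>0$, the function $x^3\phi''(x)$ is largest at $x^2=3+\sqrt6$, where it equals $1.48\ldots<3/2$. By (A.9),
$$D_b(bt)\le\frac34\int_{-t}^t\frac{(t-|v|)^2}{(1+v)^3}\,dv=\frac32(\operatorname{artanh}t-t).$$
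The function $(2-t)(\operatorname{artanh}t-t)/t^2=t(2-t)(\frac13+\frac{t^2}5+\cdots)$ increases on $(0,1)$. At $3/4$ it equals $\frac{20}9(\frac12\log7-\frac34)<0.496$. This proves (A.16) for $t\le3/4$.

For $t\ge3/4$, use $D_b(bt)\le\Phi(-2(1-t))$. At $t=3/4$ this bound is below $0.31$, while the right side of (A.16) is $27/80$. On $[3/4,1]$, the bound has derivative below $1$ and the right side has derivative at least $1.17$. This completes the proof of (A.16).

**Part (iii).** Put $L=\sqrt{2\log\kappa}$ and fix $\eta>0$.

*Lower bound.* An MMR index rule of radius $a$ has $1-\psi(\gamma)\le2\Phi(a-\gamma)$. At $\gamma=\kappa/2-\eta$, (A.11) gives $1-\psi(\gamma)\ge2\eta/\kappa$ for large $\kappa$. Since $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$,
$$a_{\rm stair}\ge a_{\rm pure}\ge\kappa/2-\eta-\sqrt{2\log(\kappa/\eta)}=\kappa/2-L-\eta+o(1).$$

*Upper bound.* Use the family from part (ii) with $b=\kappa/2-L+\eta$. By (A.14), $p\to1/2$. For large $\kappa$, we verify (A.8) on three ranges, using (A.15) on the first two.

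- If $\gamma\le b/2$, then (A.9) gives $D_b(\gamma)\le\gamma^3\phi''(b/2)/3\le\gamma^2/\kappa^2$.
- If $b/2\le\gamma\le b-L$, then $D_b(\gamma)\le\Phi(-L)\to0$, while $\gamma^2/\kappa^2\ge1/16-o(1)$.
- If $b-L\le\gamma\le\kappa/2$, then (A.8) says that $1-\psi(\gamma)\ge(\kappa-2\gamma)/(\kappa-\gamma)$. The right side is at most $8L/\kappa$. The left side is at least $p\Phi(b-\gamma)\ge p\Phi(\eta-L)$. This suffices, because $\kappa\Phi(\eta-L)\sim e^{\eta L-\eta^2/2}/(\sqrt{2\pi}L)$ grows faster than $L$.

So $a_{\rm stair}\le\kappa/2-L+\eta$ for large $\kappa$. As $\eta$ was arbitrary, the claim follows. ∎

## Appendix B Auxiliary Lemmas

The first lemma is the classical variation diminishing property of the exponential kernel (Karlin, 1968). We include a proof of the form used here.

**Lemma B.1.** Let $F(x)=\int e^{xy}f(y)\,d\beta(y)$ converge absolutely for all $x$, where $\beta$ is a $\sigma$-finite measure and $f$ is not zero $\beta$-almost everywhere. Let $\epsilon_1,\dots,\epsilon_p$ be alternating signs. If $\epsilon_iF(x_i)\ge0$ at points $x_1<\dots<x_p$, then $\epsilon_if(y_i)>0$ at some points $y_1<\dots<y_p$.

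*Proof.* Suppose not. Let $\eta_1,\dots,\eta_r$ be a longest alternating pattern of $f$. Then $r\le p$, and $\eta=-\epsilon$ if $r=p$. Split $\mathbb R$ into consecutive intervals $I_1,\dots,I_r$ with $\eta_jf\ge0$ on $I_j$. We may assume that each has positive mass under $|f|\beta$. Otherwise, set $f=0$ on a massless interval and start again with a smaller $r$.

Choose $r$ consecutive points among the $x_i$, and relabel them, so that $\eta_iF(x_i)\le0$. Put $A_{ij}=\int_{I_j}e^{x_iy}|f|\,d\beta$. All minors of $A$ are positive, because $\det[e^{x_iy_j}]>0$ for increasing arguments. So $(A^{-1})_{1i}$ has the sign $\eta_1\eta_i$. Inverting $F(x_i)=\sum_jA_{ij}\eta_j$ gives
$$1=\sum_i|(A^{-1})_{1i}|\,\eta_iF(x_i)\le0,$$
a contradiction. ∎

**Lemma B.2.** Let $\delta_1$ take values in $\{-1,1\}$ and $\delta_2$ in $[-1,1]$, and let $4\Phi(-R)<\eta$. Suppose $\psi_1-\psi_2$ alternates in sign, with absolute value at least $\eta$, at $j$ points of an open interval $I$. If these points are at distance at least $R$ from the ends of $I$, then $\delta_1$ has at least $j-1$ cutoffs in $I$.

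*Proof.* At those points, $\int_I(\delta_1-\delta_2)(x)\phi(x-\gamma)\,dx$ differs from $\psi_1-\psi_2$ by at most $4\Phi(-R)$. So it alternates too. By Lemma B.1, $\delta_1-\delta_2$ alternates strictly at $j$ points of $I$. Wherever this difference is nonzero, its sign is that of $\delta_1$. ∎

**Lemma B.3.** The period $P(u,v)$ exists, is unique, and is continuous on $-1<u<v<1$.

*Proof.* Consider the wave of period $P$ that equals $+1$ on a fraction $s$ of each period. Let $u(P,s)$ and $v(P,s)$ be the minimum and maximum of its convolution with $\phi$. Both are continuous, and both increase strictly from $-1$ to $1$ in $s$.

For $0<s<1$ the convolution is nonconstant, since its first Fourier coefficient is nonzero. After rescaling, shortening the period amounts to a further Gaussian convolution. Hence $v(P,s)$ increases strictly in $P$ and $u(P,s)$ decreases strictly in $P$.

Given $v$, let $s(P)$ solve $v(P,s)=v$. It is continuous and decreasing, so $u(P,s(P))$ is continuous and strictly decreasing. As $P\to0$, this minimum tends to $v$, because the convolution is $1$-Lipschitz. As $P\to\infty$, the length $Ps(P)$ stays bounded because $v<1$, so the minimum tends to $-1$. Each $u\in(-1,v)$ is therefore attained exactly once.

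Both equations solved here are jointly continuous and strictly monotone in the unknown. Their solutions are therefore continuous in the parameters. ∎

## References

Aradillas Fernández, A., J. L. Montiel Olea, C. Qiu, J. Stoye, and S. Tinda (2024): "Robust Bayes Treatment Choice with Partial Identification," arXiv:2408.11621.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951): "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games," *Annals of Mathematical Statistics*, 22, 1–21.

Ghosh, M. N. (1964): "Uniform Approximation of Minimax Point Estimates," *Annals of Mathematical Statistics*, 35, 1031–1047.

Ishihara, T. and T. Kitagawa (2021): "Evidence Aggregation for Treatment Choice," arXiv:2108.06473.

Karlin, S. (1968): *Total Positivity*, Vol. I, Stanford University Press.

Karlin, S. and W. J. Studden (1966): *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience.

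Manski, C. F. (2007): "Minimax-Regret Treatment Choice with Missing Outcome Data," *Journal of Econometrics*, 139, 105–115.

Montiel Olea, J. L., C. Qiu, and J. Stoye (2026a): "Decision Theory for Treatment Choice Problems with Partial Identification," *Review of Economic Studies*, forthcoming; arXiv:2312.17623. Numbering refers to the June 2025 version.

Montiel Olea, J. L., C. Qiu, and J. Stoye (2026b): "Local Asymptotics for Treatment Choice with Partial Identification," arXiv:2608.09027.

Qiu, C. and J. Stoye (2026): "Statistical Decisions and Partial Identification: With Application to Boundary Discontinuity Design," arXiv:2601.17648.

Stoye, J. (2012): "Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments," *Journal of Econometrics*, 166, 138–156.

Yata, K. (2023): "Optimal Decision Rules Under Partial Identification," arXiv:2111.04926.
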